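# Equilibria of Age-Minimal Mobile Edge Computing: Decentralized Learning in Large Systems and Steady-State Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

In age-minimal mobile edge computing (MEC), each device chooses when to generate a task and where to process it, so as to minimize its own Age of Information (AoI). Independent fractional learners converge in experiments, but the existing guarantees for this model are single-agent or local. We prove a global guarantee for the stochastic system with sufficiently many devices. The $N$ edge nodes are exponential FIFO servers whose speeds scale with the population. Transmission and local processing times are heterogeneous with bounded second moments, tasks are never dropped, and each device can solve its own single-agent problem. With high probability, a decentralized algorithm using one bit per node per episode reaches an approximate Nash equilibrium in $O(N/\varepsilon^2)$ episodes, against all history-dependent deviations. The approximation factor is $1+O(\varepsilon)$ if each device has the same transmission law to all nodes in its range, and $2/\sqrt3+O(\varepsilon)$ in general. We also show that, in the large-population game with node-dependent two-point laws and $N$ part of the input, a sufficiently accurate steady-state equilibrium is PPAD-hard to compute. The corresponding game for delay is a convex program.

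## 1 Introduction

### 1.1 Background and Motivations

Applications that act on computed status updates need those updates to be fresh. Jin et al. (2024a) formulated this requirement as a joint updating and offloading problem in MEC. After each result returns, a device chooses how long to wait and where to process its next task. Its average AoI is a ratio of two expectations, which they optimized by combining reinforcement learning (RL) with the method of Dinkelbach (1967).

Their analysis treats one device in a fixed environment. Their experiments have twenty devices learning at once, each changing the queues that the others see. A follow-up study formulates this interaction as a game and gives sufficient conditions for local convergence to a Nash equilibrium (Jin et al. 2024b). The global problem has remained open.

**Key Question.** *Can devices that minimize their own AoI reach an equilibrium by decentralized learning, and how accurate can that equilibrium be?*

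### 1.2 Solution Approach and Contributions

We treat queueing delays as prices and raise the devices' estimates of them gradually. This works when each device uses one edge node at a time, together with its local processor. We then bound the loss from that restriction and show that removing it creates a computational obstacle.

- *Near-Optimality of One Option:* Under constant queueing delays and arbitrary link laws with finite second moments, some single option with optimal waiting is within a factor $2/\sqrt3<1.155$ of optimal age-dependent offloading. The factor cannot be lowered to $9/8$ (Theorem 1).
- *Global Convergence:* In large stochastic systems with exponential edge service and no dropping, our algorithm reaches an approximate Nash equilibrium in a number of episodes independent of the population (Theorem 2). The factor is arbitrarily close to $1$ for node-independent transmission laws, and to $2/\sqrt3$ otherwise. A deviating device may observe every queue at all times.
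- *Steady-State Hardness:* For some constant $\varepsilon_0>0$, finding an $\varepsilon_0$-approximate steady state of the large-population game is PPAD-hard. This holds even with two-point link laws and at most two nodes in range of each device (Theorem 3).

Theorem 2 concerns a new algorithm, and does not establish convergence of the deep RL algorithm of Jin et al. (2024a). Theorem 3 does not cover exponential link laws or equilibria with oscillating queues.

## 2 Literature Review

**Age of Information:** Sun et al. (2017) showed that threshold waiting is optimal on one channel with independent delays. Atasayar et al. (2025) studied joint sampling and routing for one source. *Theorem 1 gives a distribution-free bound on what age-dependent routing can gain.*

**Games for Freshness:** The closest work is Jin et al. (2024b), whose local result concerns a discounted objective. Aggarwal et al. (2025) studied mean-field offloading to one preemptive server, using Bernoulli splitting and an approximate age formula. Zhou and Saad (2020) studied a mean-field game of channel access. *Our guarantee is global and concerns undiscounted age in the finite FIFO system.*

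**Closed Queueing Networks:** Queueing delays act as prices in window flow control (Mo and Walrand 2000). Anselmi, D'Auria, and Walton (2013) analyzed large closed networks with an entropy method related to that of Bramson (1996). Our queueing argument draws on this idea and on time reversal (Kelly 1979). *It must also accommodate a strategic device.*

**Equilibrium Computation:** Our algorithm adapts the ascending prices of Kelso and Crawford (1982). Hardness is known for non-monotone markets (Chen, Paparas, and Yannakakis 2017) and for general mean-field games (Yardim, Goldman, and He 2024). We reduce from Pure-Circuit (Deligkas et al. 2022). *Here the gates must be built from age minimization and queueing alone.*

## 3 System Model

There are $M$ devices and $N$ edge nodes. The system starts empty at time $0$.

### 3.1 Device Model

Device $m$ can reach a nonempty set $\mathcal N_m$ of nodes. Its *options* are $\{0\}\cup\mathcal N_m$, where $0$ denotes local processing. A task using option $n$ has an independent *link time* $\tau\sim F_{mn}$. This is its transmission time if $n\ge1$, and its processing time if $n=0$.

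A device has at most one unfinished task. After a completion it observes that task's link time, waits for a time $Z\ge0$, and generates the next task. Unlike Jin et al. (2024a), we impose no drop time.

### 3.2 Edge Node Model

Node $n$ serves tasks in FIFO order, with independent exponential service times of rate $\mu_n=Mc_n$. Let $q_n(t)$ be the number of tasks present. A task's delay is $Y=\tau+s$, where $s$ is its sojourn time at the node. For local tasks, $s=0$.

**Assumption 1.** For a known constant $B\ge1$, every link time is positive and satisfies $\mathbb E\tau\ge1/B$ and $\mathbb E\tau^2\le B^2$. Also, $1/B\le c_n\le B$.

### 3.3 Age of Information

The age $\Delta_m(t)$ is $t$ minus the generation time of the last completed task, with $\Delta_m(0)=0$. Let $\overline\Delta_m$ and $\underline\Delta_m$ be the upper and lower limits of
$$\frac1T\,\mathbb E\int_0^T\Delta_m(t)\,dt\qquad\text{as }T\to\infty .$$

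### 3.4 Problem Formulation

A policy may use private randomness and the entire past of the system. It cannot see a link or service time in advance.

**Definition 1.** A policy profile is an *$\alpha$-Nash equilibrium* if, for every $m$, the value of $\overline\Delta_m$ under the profile is at most $\alpha$ times the value of $\underline\Delta_m$ under any unilateral deviation.

## 4 Single-Device Fractional Framework

### 4.1 Schedule Reformulation

Suppose that every sojourn at node $n$ lasts exactly $w_n\ge0$, and put $w_0=0$. Option $n$ then has mean delay $x_n=\mathbb E_{F_{mn}}\tau+w_n$.

**Definition 2.** A *schedule* $\sigma$ is a law of $(n,\tau,Z,n')$ such that $n$ and $n'$ have the same distribution, $\tau\sim F_{mn}$ given $n$, and $Z\ge0$ is square-integrable.

Here $n$ and $n'$ are the options of consecutive tasks. The *gap* between their generation times is $a=\tau+w_n+Z$. The schedule's age and its task rate at option $j$ are
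$$\Delta(\sigma,w)=\frac{\mathbb E[a^2/2+a\,x_{n'}]}{\mathbb E a},\qquad r_j(\sigma,w)=\frac{\mathbb P(n=j)}{\mathbb E a}.\tag{1}$$
Let $\Delta_m^S(w)$ be the infimum of the age over schedules using only options in $S$. Write $\Delta_m^*(w)$ when all options are allowed. Throughout, $C_B$ denotes constants depending only on $B$.

**Lemma 1.** Under Assumption 1, let $0\in S$ and $w\in[0,2B]^N$.

1. We have $1/B\le\Delta_m^S\le2B$, and requiring $Z\le2B$ does not change the infimum.
2. The function $\Delta_m^S$ is nondecreasing and $C_B$-Lipschitz in the sup norm. Each $\Delta(\sigma,\cdot)$ with $Z\le2B$ is also $C_B$-Lipschitz.
3. If $F_{mn}$ is the same for all $n\in\mathcal N_m$, then $\Delta_m^*=\min_{n\in\mathcal N_m}\Delta_m^{\{0,n\}}$.

*Proof.* The lower bound follows from $x_{n'}\ge1/B$. Local processing with $a=\max(\tau,B)$ gives the upper bound. If a schedule has age $\gamma\le2B$, truncating $Z$ at $2B$ cannot increase $a^2/2+(x_{n'}-\gamma)a$.

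The Lipschitz bounds follow from (1), because $\mathbb Ea\ge1/B$ and all the moments involved are bounded. If a delay decreases, the saved time can be added to $Z$, preserving every gap. This proves monotonicity. Moving every offloaded task to the node of least $w_n$ in the same way proves part 3. ∎

### 4.2 The Value of Age-Dependent Offloading

**Theorem 1 (One Option Nearly Suffices).** For all link laws with positive means and finite second moments, and all $w\ge0$,
$$\min_n\Delta_m^{\{n\}}(w)\le\frac2{\sqrt3}\,\Delta_m^*(w).$$
The inequality can fail if $2/\sqrt3$ is replaced by $9/8$.

The proof, in Appendix A, constructs one potential function that works for every family of delay laws.

## 5 Ascending Fractional Learning

### 5.1 Algorithm

Fix $\varepsilon\in(0,1)$ and let $K=\lceil2B^3/\varepsilon\rceil$. Node $n$ has a counter $k_n$, which devices track from its broadcasts. Device $m$ estimates the delay at node $n$ by
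$$v_{mn}=\varepsilon\left\lfloor\frac{k_n+(m\bmod K)}K\right\rfloor .$$
The offsets prevent all devices from leaving a node at once.

A device *responds* to its estimates $v_m$ as follows.

1. It chooses a *home node* $j\in\mathcal N_m$ and a schedule $\sigma$ on $\{0,j\}$ with $Z\le2B$ and
$$\Delta(\sigma,v_m)\le\min_{n\in\mathcal N_m}\Delta_m^{\{0,n\}}(v_m)+\varepsilon .$$
2. It sets $\sigma_m=(1-\varepsilon)\sigma+\varepsilon\sigma^0$. In $\sigma^0$, the options $n,n'$ are independent and uniform on $\{0,j\}$, and $Z=0$.
3. Its policy sends the first task to $j$ at time $0$. After each task, it draws $(Z,n')$ from $\sigma_m(\cdot\mid n,\tau)$.

Step 1 is a stationary single-agent fractional problem involving only the device's own link laws. We assume that the device can solve it, and we do not count this private computation.

> **Algorithm 1: Ascending Fractional Learning**
>
> 1. Set every $k_n=0$. Every device responds.
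> 2. Run an episode of length $M$ from the empty system.
> 3. Node $n$ broadcasts $1$ and increments $k_n$ if its time average of $q_n/\mu_n$ exceeded $\varepsilon k_n/K+3\varepsilon$. Otherwise it broadcasts $0$.
> 4. If all bits are $0$, stop. Otherwise, each device whose estimate of its home node changed responds again. Return to step 2.

### 5.2 Convergence Analysis

**Theorem 2 (Global Convergence).** Fix $N$, $B$, and $\varepsilon\in(0,1)$. There is an $M_0$ such that the following holds for every system satisfying Assumption 1 with $M\ge M_0$. With probability at least $1-\varepsilon$, Algorithm 1 stops within $1+3NB^4/\varepsilon^2$ episodes, and its policies form an $(\alpha+C_B\varepsilon)$-Nash equilibrium. Here:

- $\alpha=1$ if each device has the same link law to all nodes in its range;
- $\alpha=2/\sqrt3$ in general.

The main step is to control the real queues. A *cycle* of device $m$ runs from the generation of one offloaded task to the generation of the next. Its length is $U+s$, where $s$ is the sojourn at the home node.

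The variables $U$ are i.i.d., with mean $u_m\ge1/B$. Their second moments are bounded in terms of $B$ and $\varepsilon$, since each transition between options has probability at least $\varepsilon/4$. Define
$$D_n(x)=\frac1M\sum_{m:\ \text{home}(m)=n}\frac1{u_m+x},\qquad W_n=\min\{x\ge0:D_n(x)\le c_n\}.\tag{2}$$
Since $D_n(x)<1/x$, we have $W_n\le1/c_n\le B$.

**Lemma 2 (Queue Rigidity).** Consider any profile of the above form, and allow one device to switch to an arbitrary policy. There is a sequence $\delta_M\to0$, depending only on $B$ and $\varepsilon$, such that for every node $n$ and every $T\ge M$,
$$\mathbb E\int_0^T\Big|\frac{q_n(t)}{\mu_n}-W_n\Big|\,dt\le\delta_MT,\qquad \mathbb E\sum_k(s_k-W_n)^2\le\delta_MT .$$
The sum runs over the tasks that any given device generates in $[0,T]$ and sends to $n$.

**Lemma 3 (Ages).** There is a sequence $\delta_M'\to0$, depending only on $N,B,\varepsilon$, with the following properties. Under the profile, $\overline\Delta_m\le\Delta(\sigma_m,W)+\delta_M'$. Under every deviation of device $m$, we have $\underline\Delta_m\ge\Delta_m^*(W)-\delta_M'$.

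Appendix B derives Theorem 2 from these lemmas, which are proved in Appendix C.

## 6 Hardness of Accurate Steady States

An instance of the *large-population game* lists capacities $c_n>0$ and finitely many device types. Type $\theta$ has a mass $p_\theta$, a set of nodes in range, and finitely supported positive link times.

**Definition 3.** An *$\varepsilon$-steady-state equilibrium* consists of $w\ge0$ and schedules $\sigma_\theta$ with $\Delta(\sigma_\theta,w)\le(1+\varepsilon)\Delta_\theta^*(w)$. The loads $\lambda_n=\sum_\theta p_\theta r_n(\sigma_\theta,w)$ must satisfy
$$\lambda_n\le(1+\varepsilon)c_n,\qquad w_n>\varepsilon\ \Longrightarrow\ \lambda_n\ge(1-\varepsilon)c_n .$$

Mixtures of schedules are schedules, so this allows a type to split among policies. Exact equilibria exist by the Kakutani–Fan–Glicksberg theorem. To apply it, bound the waits as in Lemma 1 and let node $n$ maximize $w_n(\lambda_n-c_n)$ over a large interval. Optimal schedules form convex sets because (1) is linear-fractional.

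**Theorem 3 (Hardness).** There is an absolute constant $\varepsilon_0>0$ such that computing the vector $w$ of an $\varepsilon_0$-steady-state equilibrium is PPAD-hard. This holds even if each type has at most two nodes in range and each link law has at most two support points.

For comparison, suppose that devices never wait and use only options of least mean delay. Their equilibria are exactly the maximizers over $w\ge0$ of the concave function
$$\sum_\theta p_\theta\log\min_n x_{\theta n}(w)-\sum_nc_nw_n .$$
Indeed, the supergradients of each logarithm are that type's possible rate vectors, so the optimality conditions are the equilibrium conditions. This is the familiar duality of proportional fairness (Mo and Walrand 2000).

Age behaves differently because a device may prefer to alternate between a fast link with rare outages and a slower steady link. Congestion on the first then reduces its demand for the second. Appendix D uses this effect to build inverters and amplifiers.

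## 7 Conclusion

In large MEC systems with exponential edge service and no dropping, decentralized fractional optimization reaches an approximate Nash equilibrium. Node-independent transmission laws allow arbitrary accuracy, and general laws allow a factor close to $2/\sqrt3$. Arbitrary accuracy for steady states of the general large-population game is PPAD-hard. Open questions include the exact approximation threshold, hardness with exponential links, and the effect of drop times.

## Appendix A: Proof of Theorem 1

Consider an option with delay $Y$ and mean $x$, and put $\beta=1-x$. A schedule using only this option satisfies
$$2(\Delta-1)\mathbb Ea=\mathbb E(a-\beta)^2-\beta^2 .$$
The right side is minimized by $a=\max(Y,\beta)$. The option's optimal age is therefore at least $1$ exactly when
$$\mathbb E\big((Y-\beta)^+\big)^2\ge\beta^2.\tag{3}$$
Scale time so that the best single option has age $1$. Then (3) holds for every option.

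**The potential.** Put $\gamma=\sqrt3/2$, $\bar\gamma=1-\gamma$, $b=\gamma-\frac12$, and $\psi(x)=(\frac14-\frac x2)^+$. Define the convex nondecreasing function
$$G(y)=\begin{cases}((y-b)^+)^2,&y\le\gamma-\frac14,\\ \frac12(y-b)-\frac1{16},&|y-\gamma|\le\frac14,\\ (y-\gamma)^2+\frac14,&y\ge\gamma+\frac14.\end{cases}$$
Minimizing over $x\ge0$ shows that
$$(a+x-\gamma)^2+\psi(x)\ge G(a).\tag{4}$$
We claim that every option satisfies
$$\mathbb EG(Y)\ge\psi(x)+(x-\gamma)^2.\tag{5}$$

If $x\ge\gamma-\frac14$, then $\psi(x)=0$ and $G(x)\ge(x-\gamma)^2$, so Jensen's inequality gives (5).

Otherwise $\beta>b$. Put $u=(\gamma-\beta)^+=(x-\bar\gamma)^+$. For all $y$,
$$((y-\beta)^+)^2\le(1+4u^2)G(y).$$
For $y\le\gamma-\frac14$, this follows from $\beta>b$. For $y\ge\gamma+\frac14$, it is the Cauchy–Schwarz inequality. In between, the left side is convex and the right side is linear.

By (3), we obtain $\mathbb EG(Y)\ge(1-x)^2/(1+4u^2)$. Thus (5) follows from
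$$\tfrac14-2\bar\gamma x-\psi(x)\ge4u^2\big(\psi(x)+(\gamma-x)^2\big),$$
which we check in two cases.

- For $x\le\frac12$, the left side is at least $0.23x$. If $u>0$, the last factor on the right is at most $0.72-1.96u+u^2$. Differentiation shows that $u(0.72-1.96u+u^2)\le0.075$ on $[0,0.37]$. Since $u\le0.74x$, the right side is at most $0.222x$.
- For $\frac12<x<\gamma-\frac14$, the left side exceeds $0.08$. The right side is at most $(\gamma-\bar\gamma)^4/4<0.072$, because $u+(\gamma-x)=\gamma-\bar\gamma$.

Now take any schedule. Using (4), $a\ge Y$, the equal laws of $n$ and $n'$, and (5), we get
$$2(\Delta-\gamma)\mathbb Ea=\mathbb E\big[(a+x_{n'}-\gamma)^2-(x_{n'}-\gamma)^2\big]\ge\mathbb EG(Y)-\mathbb E\big[\psi(x_n)+(x_n-\gamma)^2\big]\ge0 .$$
Hence $\Delta_m^*\ge\sqrt3/2$.

**Lower bound.** Let option 1 have delay $y=200/147$ with probability $p=9/25$, and $0$ otherwise. Let option 2 have delay $H$ with probability $H^{-2}$, and $0$ otherwise. Let local processing take time $10$. All three options satisfy (3).

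After a zero delay, wait $g-py$ and use option 1. After a positive delay, use option 2 immediately. Between successive zero delays, the expected sum of $a^2+2ax_{n'}-2ga$ tends, as $H\to\infty$, to
$$-(g-py)^2+p(y^2-2gy+1)=\tfrac9{25}+\big(\tfrac{32}{49}\big)^2-g^2 .$$
This is negative at $g=8/9$. Thus $\Delta_m^*<8/9$ for large $H$. ∎

## Appendix B: Proof of Theorem 2

The Cauchy–Schwarz inequality gives $-D_n'\ge D_n^2$. For $x<W_n$, it follows that $D_n(x)\ge c_n+c_n^2(W_n-x)$. For $x>W_n$, integrating $(1/D_n)'\ge1$ gives $D_n(x)\le c_n/(1+c_n(x-W_n))$, which also holds if $D_n\equiv0$. Hence, for $0\le x\le1/c_n$,
$$(W_n-x)^+\le B^2(D_n(x)-c_n)^+,\qquad(x-W_n)^+\le2B^2(c_n-D_n(x))^+.\tag{6}$$

By Lemma 2, a node's measured average differs from $W_n$ by more than $\varepsilon$ with probability at most $\delta_M/\varepsilon$. For large $M$, with probability at least $1-\varepsilon$, no such error occurs in the first $1+3NB^4/\varepsilon^2$ episodes. Assume this event and $M\ge K$.

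**An invariant.** Put $v_n=\varepsilon k_n/K$. We show that $W_n\ge v_n$ throughout. This holds initially.

If $k_n$ does not change, devices with home $n$ keep their schedules. Others may join, so $W_n$ cannot decrease.

If $k_n$ increases, then beforehand $W_n>v_n+2\varepsilon$. Only one residue class modulo $K$, containing at most $2M/K$ devices, changes its estimate of node $n$. Thus $D_n$ decreases by at most $2B/K$. By (6), $W_n$ decreases by at most $2B^3/K\le\varepsilon$. Since $v_n$ increases by at most $\varepsilon$, the invariant persists.

**Termination.** The invariant gives $k_n\le KB/\varepsilon\le3B^4/\varepsilon^2$. Every nonfinal episode increments a counter, which proves the episode bound. At termination, $v_n\le W_n\le v_n+4\varepsilon$, and so $|v_{mn}-W_n|\le5\varepsilon$.

**Equilibrium.** Since device $m$ last responded, its home estimate has not changed and its other estimates have not decreased. Mixing with $\sigma^0$ changes (1) by at most $C_B\varepsilon$. Lemma 1 and Theorem 1 therefore give
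$$\Delta(\sigma_m,W)\le\min_{n\in\mathcal N_m}\Delta_m^{\{0,n\}}(W)+C_B\varepsilon\le\alpha\Delta_m^*(W)+C_B\varepsilon .$$
Lemma 3 and $\Delta_m^*\ge1/B$ finish the proof for large $M$. ∎

## Appendix C: Analysis of the Stochastic System

Constants $C$ in this appendix depend only on $B$ and $\varepsilon$. By the Paley–Zygmund inequality, each link time is at least $1/(2B)$ with probability at least $1/(4B^4)$. Comparison with a negative binomial variable shows that, under any policy, the number of tasks a device generates in an interval of length $L\ge1$ has second moment at most $CL^2$.

### Proof of Lemma 2

Fix a node and drop its index. Call a device *regular* if this is its home node and it follows its schedule. Put
$$L=M^{1/4},\qquad\phi=M^{-1/8}\sqrt{\log M}.$$
Round $T$ up to a multiple of $L$ and divide $[0,T]$ into blocks of length $L$. Write $\langle\cdot\rangle$ for expectation averaged over the blocks. We may assume that $M$ is large.

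**Step 1: Arrivals rarely exceed capacity.** Let $R_j$ be the supremum, over subintervals $I$ of block $j$, of the number of arrivals in $I$ minus $\mu|I|$. We prove that
$$\sum_j\mathbb ER_j\le C\sqrt M\,T\log M.\tag{7}$$

Condition on all randomness except the service times of regular tasks at this node. This fixes each regular device's first arrival time. It also fixes the time $\chi_{m,k}>0$ from its $k$th departure to its next arrival. The evolution on $[0,T]$ is now a function of the increasing list $d$ of regular departure times.

Let $\Lambda$ be the time during which some regular task is present, and let $S$ be the time spent serving the deviating device. Regular departures have intensity $\mu$ whenever a regular task is in service. Thus $d$ has density at most
$$\mu^{|d|}e^{-\mu\Lambda+\mu S}.$$

Let $z$ record the ordered list of regular tasks present at $T$ and each regular device's number $\nu_m$ of departures. Change variables as follows. If a departure is followed by that device's next arrival before $T$, replace it by the arrival time. These arrivals form an unlabelled set $\mathcal A$. Keep the remaining departure times in a vector $f$ indexed by device, so that $|f|\le M$. This map is piecewise a translation and a permutation of coordinates, so it preserves volume.

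For fixed $z$, the map is injective. Indeed, the path is recovered by running backward from $T$ with three rules.

- At a known departure time, put that device at the head of the queue and decrease its count.
- At a point of $\mathcal A$, remove the last task in the queue. If it belongs to device $m$ with current count $k$, we learn that this device departed $\chi_{m,k}$ earlier.
- At a device's first arrival time, remove its task.

For fixed $(z,f)$, this recursion can be run on any set of points, skipping instructions that are undefined. Feed it a rate-$\mu$ Poisson process $\Pi$, and retain only points that find the queue nonempty. The queue is predictable in backward time. The retained set therefore has density $\mu^{|\mathcal A|}e^{-\mu\Lambda}$, and it is a subset of $\Pi$. Integrating over $f$ gives, for every increasing functional $\Phi\ge0$,
$$\mathbb E\big[\Phi(\mathcal A)e^{-\mu S}\mathbf 1\{\text{record}=z\}\big]\le(\mu T)^M\,\mathbb E\Phi(\Pi).\tag{8}$$

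Take $\Phi=\exp(\theta\sum_jR_j)$ with $\theta=M^{-1/2}$, computing $R_j$ from the given point set. For $\Pi$, the blocks are independent, and Doob's inequality gives
$$\mathbb Ee^{\theta R_j}\le8\exp\big(\mu L(e^{2\theta}-1-2\theta)\big)\le e^{CL}.$$
Multiply (8) by $\prod_m(\nu_m+1)^{-2}$ and sum over $z$. These weights sum to at most $2^M(M+1)^M$. Remove the conditioning and apply Jensen's inequality:
$$\theta\sum_j\mathbb ER_j(\mathcal A)\le\mathbb E[\mu S]+2\sum_m\mathbb E\log(\nu_m+1)+CT+CM\log(MT).$$

Here $\mathbb E[\mu S]$ is the expected number of the deviator's completions at the node, which is at most $CT$. Also, $\mathbb E\nu_m\le CT$. For $T\ge M$, the right side is therefore at most $CT\log M$. First arrivals and the deviator's arrivals add at most $M+CT$ to $\sum_j\mathbb ER_j$. This proves (7).

**Step 2: The queue varies slowly.** Realize service by a rate-$\mu$ Poisson clock whose ticks complete the task in service, if there is one. Let $R_j'$ be the largest absolute difference between the tick count and $\mu|I|$ over subintervals of block $j$. Then $\mathbb ER_j'\le C\sqrt{ML}$.

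Counting from the last idle time shows that $q$ rises by at most $R_j+R_j'$ between any two times in block $j$. Let $X_j$ be the value of $q/\mu$ at the start of the block, and let $\omega_j$ be the oscillation of $q/\mu$ on it. Then
$$\omega_j\le2(R_j+R_j')/\mu+X_j-X_{j+1}.$$
Summing and using (7) gives $\langle\omega_j\rangle\le C\phi^2$. Note that $X_j,\omega_j\le1/c\le B$.

A task joining in position $i\le M$ leaves at the $i$th subsequent tick. Uniformly over arrival times in a block and over $i\le M$, this time differs from $i/\mu$ by a variable with second moment at most $CL/M$. This follows from Doob's inequality for the centered sums of inter-tick times, stopped $M+1$ ticks after the block ends.

Let $\xi_j$ be the largest value of $|s-X_j|$ among tasks arriving in block $j$, or $0$ if there are none. We conclude that
$$\langle\xi_j^2\rangle\le C\phi^2.\tag{9}$$

**Step 3: The queue is near $W$.** Fix a regular device $m$. Let $n_j$ count its cycles starting in block $j$, and let $V_j$ be the time from the start of that block to the next cycle start.

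The lengths $g_k=U_k+s_k$ of cycles starting by $T$ satisfy $\mathbb E\sum g_k^2\le CT$. A cycle covering a block boundary contributes at most $g_k(1+g_k/L)$ to $\sum_jV_j$. There are at most $T/L+1$ such cycles, so Cauchy–Schwarz gives $\langle V_j+V_{j+1}\rangle\le C\sqrt L$.

The cycles starting in block $j$ have total length $L+V_{j+1}-V_j$. All their offloaded tasks arrive within the block, except possibly the last, whose sojourn is then at most $V_{j+1}$. Hence
$$|n_j(u_m+X_j)-L|\le\Big|\sum_{k\text{ in block }j}(U_k-u_m)\Big|+n_j\xi_j+V_j+2V_{j+1}+B .$$
The sum is a martingale with second moment at most $CL$. By (9),
$$\Big\langle\Big|\frac{n_j}L-\frac1{u_m+X_j}\Big|\Big\rangle\le C\phi .$$

Now sum over regular devices. Each has at most one unfinished task, and the deviator contributes $O(L)$ departures per block in expectation. The number $P_j$ of departures in block $j$ therefore satisfies
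$$\big\langle|P_j/(ML)-D(X_j)|\big\rangle\le C\phi .$$

The count $P_j$ is at most the number of ticks, with equality if $X_j>\omega_j$. Thus
$$\big\langle(D(X_j)-c)^+\big\rangle\le C\phi,\qquad\big\langle(c-D(X_j))^+\mathbf 1\{X_j>\omega_j\}\big\rangle\le C\phi .$$
By (6) and Step 2, $\langle|X_j-W|\rangle\le C\phi$. This proves the first bound of the lemma.

For any device, apply Cauchy–Schwarz to its number of arrivals in each block and to $\xi_j+|X_j-W|$. This gives $\mathbb E\sum_k|s_k-W|\le CT\sqrt\phi$. The possible last task arriving after $T$ contributes only $O(1)$.

Given the past at its arrival, each sojourn is Erlang with at most $M$ phases of rate $\mu$. Hence $\mathbb E\sum_k|s_k-W|^3\le CT$. One more application of Cauchy–Schwarz proves the second bound, with $\delta_M=C\phi^{1/4}$. ∎

### Proof of Lemma 3

Assume $N\delta_M\le1$. Let the device's tasks have generation times $t_k$, options $n_k$, delays $Y_k$, and gaps $a_k=t_{k+1}-t_k$. Let $\bar k$ count the tasks generated by $T$, and put
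$$Y_k^\circ=\tau_k+W_{n_k},\qquad e_k=Y_k-Y_k^\circ .$$
Lemma 2 gives $\mathbb E\sum_{k\le\bar k}e_k^2\le N\delta_MT$. For fixed $M$, uniform integrability gives $\mathbb E\max_{k\le\bar k}(Y_k^2+(Y_k^\circ)^2)=o(T)$.

Let $c(u)$ be the completion time of the first task generated at or after $u$. Exchanging the order of integration gives
$$A:=\int_0^T\Delta_m(t)\,dt=\int_0^T\big(\min(T,c(u))-u\big)\,du.\tag{10}$$
A complete gap contributes $a_k^2/2+a_kY_{k+1}$ to this integral.

**Following the schedule.** Bound (10) by summing over all cycles that start by $T$. Their expected total length is $T+o(T)$.

Replace $Y_k$ by $Y_k^\circ$, and $a_k$ by $a_k^\circ=a_k-e_k$. By Cauchy–Schwarz, the expected total area and length change by at most $C\sqrt{N\delta_M}\,T+o(T)$. The sum over a cycle of
$$(a_k^\circ)^2/2+a_k^\circ Y_{k+1}^\circ-\Delta(\sigma_m,W)\,a_k^\circ$$
has mean zero by (1). It is independent of whether that cycle starts by $T$. The upper bound follows.

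**Deviating.** We may assume $\underline\Delta_m\le2B$, and we take $T\to\infty$ along a sequence attaining the lower limit. Equation (10) gives
$$\sum_{k<\bar k}a_k^2\le2A,\qquad T-\sum_{k<\bar k}a_k\le2\sqrt{2A}.$$
Among these gaps, only the last can be affected by truncation at $T$. The resulting error is at most $a_{\bar k-1}Y_{\bar k}$, which has expectation $o(T)$.

Put $a_k^\circ=\max(a_k,Y_k^\circ)$ for $k<\bar k$. Close the sequence by setting $a_{\bar k}^\circ=Y_{\bar k}^\circ$ and $n_{\bar k+1}=n_1$. The normalized expected empirical measure of
$$(n_k,\tau_k,a_k^\circ-Y_k^\circ,n_{k+1}),\qquad k\le\bar k,$$
is a schedule. Closing the sequence equalizes the two option marginals, and $\tau_k$ is drawn after both $n_k$ and the event $\{k\le\bar k\}$ are determined. Therefore
$$\mathbb E\sum_{k\le\bar k}\big[(a_k^\circ)^2/2+a_k^\circ x_{n_{k+1}}\big]\ge\Delta_m^*(W)\,(T-o(T)).$$

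The closing term contributes $o(T)$. In the other terms, first replace $a_k^\circ$ by $a_k$, using $|a_k^\circ-a_k|\le|e_k|$. Next replace $x_{n_{k+1}}$ by $Y_{k+1}^\circ$, which preserves the expectation. Finally replace $Y_{k+1}^\circ$ by $Y_{k+1}$. By Cauchy–Schwarz, the total error is at most $C\sqrt{N\delta_M}\,T$. Comparison with (10) proves the lemma, with $\delta_M'=C\sqrt{N\delta_M}$. ∎

## Appendix D: Proof of Theorem 3

We use Corollary 2.3 of Deligkas et al. (2022). A Pure-Circuit instance has variables taking values in $\{0,1,\bot\}$, each the output of exactly one gate.

- A NOR or NOT gate must output $1$ if all its inputs are $0$, and must output $0$ if some input is $1$. NOR has two inputs and NOT has one.
- A PURIFY gate has one input and two outputs, at least one of which must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

Finding a satisfying assignment is PPAD-complete, even when each variable is an input of exactly one gate.

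### D.1 Ideal Links

An *ideal link* $(d,\kappa)$ to option $n$ has deterministic delay $y_n=d+w_n$ and a cost $\kappa_n=\kappa$ per use. An ideal schedule has gaps $a\ge y_n$ and age
$$\mathbb E[a^2/2+ay_{n'}+\kappa_n]\big/\mathbb Ea .$$
We realize this link by a link time equal to $d+H$ with probability $2\kappa/H^2$, and to $d$ otherwise. The first event is an *outage*.

**Lemma 4.** Fix a type with ideal links having $d>0$. Let $H\to\infty$, $\varepsilon\to0$, and $w\to w^\infty$ along a sequence. Every limit point of the rate vectors of $(1+\varepsilon)$-optimal real schedules is the rate vector of an optimal ideal schedule at $w^\infty$.

*Proof.* An ideal schedule becomes a real one by adding $H$ to the gap after each outage. This changes its age by $o(1)$. The upper limit of the real optima is thus at most the ideal optimum.

Conversely, bounded age implies bounded $\mathbb Ea$ and $\mathbb Ea^2$. The outage event $O$ has vanishing probability, so $\mathbb E[a;O]\to0$. Also, $\mathbb E[a^2/2;O]\ge\mathbb E\kappa_n$. Reset $a$ to $y_n$ on $O$, and then replace $a$ by its conditional mean given $(n,n')$. This gives an ideal schedule whose rates change by $o(1)$ and whose age increases by at most $o(1)$.

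Pass to a subsequence of its finitely many parameters. Transitions of vanishing probability contribute vanishing time, because $\mathbb Ea^2$ is bounded. The limit is an optimal ideal schedule with the required rates. ∎

### D.2 Two Device Families

A *regulator* with cap $h\le1/10$ has the link $(\frac14,\frac12)$ to one node and the local link $(\frac14+h,\frac12)$. Since $a^2/2+1/2\ge a$, its optimal schedules have $a=1$ and use only options of least delay. Its rate at the node is $1$ if $w<h$, is $0$ if $w>h$, and always lies in $[0,1]$.

A *pair type* has two nodes in range, called options 1 and 2, with links $(d_1,\kappa)$ and $(d_2,0)$. Its local link is $(10,0)$.

**Lemma 5.** Suppose that $|y_1-\frac14|\le0.01$, $|y_2-1|\le0.01$, and $2\kappa\in\{\frac32,\frac{29}{16}\}$. Put
$$\Gamma=(\tfrac32y_2-y_1)^2+\tfrac14y_2^2-2\kappa,\qquad\rho=\big(4\kappa-(y_2-y_1)^2\big)^{-1/2}.$$
The optimal rates $(r_1,r_2)$ are $(\rho,\rho)$ if $\Gamma>0$, and $(0,1/y_2)$ if $\Gamma<0$. If $\Gamma=0$, they are convex combinations of these two vectors.

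*Proof.* Since $y_1^2+y_2^2<2\kappa$, the equation $(\gamma-y_1)^2+(\gamma-y_2)^2=2\kappa$ has a root $\gamma_{\rm alt}>y_1+y_2$. Alternating between the nodes, with gap $\gamma_{\rm alt}-y_i$ before a task to option $i$, is feasible. It has age $\gamma_{\rm alt}$ and rates $(\rho,\rho)$.

Using only option 2 without waiting gives age $\gamma_2=\frac32y_2$. We have $\gamma_{\rm alt}<\gamma_2$ exactly when $\Gamma>0$.

Let $\gamma=\min(\gamma_{\rm alt},\gamma_2)$ and $z=\gamma-y_2\in(0,y_2/2]$. For any schedule, $(\Delta-\gamma)\mathbb Ea$ is the expectation of
$$a^2/2+(y_{n'}-\gamma)a+\kappa_{n'}+\tfrac12z^2\big(\mathbf 1\{n=1\}-\mathbf 1\{n'=1\}\big).$$
This quantity is nonnegative on every transition:

- On $1\to2$, it equals $(a-z)^2/2$.
- On $2\to1$, it is at least $\kappa-(\gamma-y_1)^2/2-z^2/2\ge0$. It vanishes only if $\gamma=\gamma_{\rm alt}$ and $a=\gamma-y_1$.
- On $2\to2$, it equals $a(a/2-z)\ge0$. It vanishes only if $\gamma=\gamma_2$ and $a=y_2$.
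- On $1\to1$, and on every transition involving local processing, it is positive.

The equality cases give the claim. ∎

### D.3 The Circuit

Fix a sufficiently small rational $\eta>0$. All $O(\cdot)$ constants below are absolute. We first analyze exact equilibria with ideal links.

**Nodes.** Each node has a cap $h\le\eta$, a threshold $\vartheta>0$, a regulator population of mass $100$, and capacity $100+\vartheta$. The pair types attached to it will have total mass at most $10$ and link times at least $1/5$. Their load $\lambda'$ is thus at most $50$. The regulator's behavior and the equilibrium conditions give
$$w\le h,\qquad\lambda'<\vartheta\Rightarrow w=0,\qquad\lambda'>\vartheta\Rightarrow w=h.\tag{11}$$

**Amplifiers.** An amplifier from a node with cap $h$ to a node with cap $h'\le\frac32h$ is a pair type with $2\kappa=29/16$. Its input is option 2, with $d_2=1-h/2$. Its output is option 1, with $d_1=\frac14-h'/2$. Then
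$$\Gamma=\tfrac{17}4(y_2-1)-\tfrac52(y_1-\tfrac14)+O(h^2),\qquad\rho=\tfrac47+O(\eta).$$

We have $|y_1-\frac14|\le\frac34h$ and $\frac{17}8>\frac{15}8$. Hence an input delay $h$ forces $\Gamma>0$, and an input delay $0$ forces $\Gamma<0$. The rates at the output are then $\frac47+O(\eta)$ and $0$, respectively. The rate at the input always lies in $[\frac47-O(\eta),1+O(\eta)]$.

**Inverters.** An inverter is a pair type with $2\kappa=3/2$. Its input is option 1, with $d_1=\frac14$, and its output is option 2, with $d_2=1$. Here $\Gamma=\frac5{16}+O(\eta)>0$. Both rates equal
$$\rho_0+\rho_1(w_{\rm out}-w_{\rm in})+O(\eta^2)<1,$$
where $\rho_0=(39/16)^{-1/2}$ and $\rho_1=\frac34(39/16)^{-3/2}>0$.

**Threshold elements.** An element has $g\in\{1,2\}$ inputs and a parameter $t\in\{\frac13,\frac12,\frac23\}$. Its output feeds at most two elements. It consists of nodes $0,\dots,\ell$, with caps
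$$h_i=\min\big(\eta,(3/2)^i\eta/100\big).$$
An inverter of mass $1$ connects the last node of each input element to node $0$. An amplifier of mass $p_i=\eta^2(6/5)^{i-1}$ connects node $i-1$ to node $i$.

Let $\ell$ be the first index with $p_\ell\ge4$. For small $\eta$, we have $h_\ell=\eta$. The element's value is $\pi=w_\ell/\eta\in[0,1]$. Let $\Sigma$ be the sum of its input values.

Give node $0$ a rational threshold $g\rho_0-\rho_1\eta t+O(\eta^2)$. At this node,
$$\lambda'-\vartheta=\rho_1\eta\,(t-\Sigma+gw_{\rm out}/\eta)+O(\eta^2),\qquad0\le gw_{\rm out}/\eta\le\tfrac1{50}.$$
By (11), its delay is $h_0$ if $\Sigma\le t-0.1$, and is $0$ if $\Sigma\ge t+0.1$.

For $0<i<\ell$, give node $i$ the threshold $1.23p_i$. If the preceding node has delay $0$, then $\lambda'\le(1.2+O(\eta))p_i$. If the preceding node is at its cap, then $\lambda'\ge(\frac47\cdot2.2-O(\eta))p_i>1.25p_i$. The signal therefore propagates.

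Give node $\ell$ the threshold $0.55p_\ell$. In the first case its load $\lambda'$ is below $2$. In the second it is at least $(\frac47-O(\eta))p_\ell$. We have proved
$$\Sigma\le t-0.1\Rightarrow\pi=1,\qquad\Sigma\ge t+0.1\Rightarrow\pi=0.\tag{12}$$

**Gates.** Decode $\pi\le0.1$ as $0$, $\pi\ge0.9$ as $1$, and other values as $\bot$. An element with $t=\frac12$ implements NOR or NOT.

For PURIFY, feed the input to two elements with $t=\frac13$ and $t=\frac23$, and follow each by a NOT element. Both outputs copy a Boolean input. For any input, at least one output is Boolean, because every real number is at distance at least $0.1$ from $\frac13$ or from $\frac23$. Thus every gate is satisfied, and its required outputs are exactly $0$ or $1$.

### D.4 Real Links and Approximate Equilibria

The analysis of a gate uses only its own nodes, their neighbors, and the attached types. With $\eta$ fixed, these neighborhoods have finitely many forms, independently of the circuit. Delays in an $\varepsilon$-equilibrium with $\varepsilon\le\frac12$ are uniformly bounded, since a node's load is at most $110/w$.

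Suppose that no constants $(H,\varepsilon_0)$ make all gates correct. Then there is a sequence of violated gates with $H\to\infty$ and $\varepsilon\to0$. Pass to a subsequence with one neighborhood form, one kind of violation, and convergent delays and rates. By Lemma 4, the limit satisfies the exact ideal conditions used above.

The hypotheses on the decoded inputs are closed conditions, so they persist in the limit. By (12), the required outputs equal $0$ or $1$ in the limit. They are therefore decoded correctly far enough along the sequence, which is a contradiction.

Hence an integer $H$ and a constant $\varepsilon_0>0$ work for every circuit. The game has constantly many nodes and types per gate, and its parameters come from a fixed finite list of rationals. The delay vector of any $\varepsilon_0$-steady-state equilibrium yields a Pure-Circuit solution. ∎
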